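# Multidimensional Sorting: Distribution-Free Comparative Statics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which responses of sorting to technological change hold for all distributions of workers and jobs. With two skills, and technologies that satisfy twist, convexity and weak Ma–Trudinger–Wang conditions, we prove a monotone comparative statics theorem. If technological change strictly rotates comparative advantage in one direction, equilibria can be selected to rise in an explicit stochastic order, however large the change. The order captures every smooth index of sorting that rises in all economies. If instead the change rotates comparative advantage in both directions at every worker–job pair, or is nowhere neutral with three or more skills, such an index must be a linear combination of output, its rate of change, and separable terms. For bilinear technologies with two skills, we determine exactly which second derivatives of aggregate output can occur. With three or more skills, every maximum of finitely many linear functions is aggregate output near the identity technology, up to a linear term.

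## 1 Introduction

In which direction does technological change move a multidimensional labor market? Boerma, Ottolini, and Tsyvinski (2025), henceforth BOT, show that the local response is a Helmholtz decomposition. Its gradient part goes into earnings, and its divergence-free part into reallocation. Computing the two parts requires the initial assignment and the density of workers. Even whether a change is symmetric in their sense depends on the initial assignment. This leaves open what can be predicted from technology alone.

We measure sorting by the average of a function of worker skills and job characteristics, and call this index *robust* if it rises for all distributions of workers and jobs.

Our first main result (Theorem 1) concerns two skills. A small move in job space changes the marginal products of the two skills by some vector. Suppose technological change turns every such vector strictly counterclockwise. Under standard optimal transport conditions on technology, an index is then robust if and only if it satisfies the weak form of the same pointwise condition. These indices form an infinite-dimensional cone, which plays the role of the supermodular functions in one dimension. The distributions may be discrete, continuous or singular, and the assignment need not be differentiable in types or in technology. When equilibria are not unique, the result holds for a suitable selection.

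The intuition is topological. In a finite market, the assignment changes when a cycle of workers take over one another's jobs. With two skills, the cycle lies on a planar surface and generically does not cross itself. It therefore has an orientation, and a counterclockwise change can activate cycles of only one orientation.

The second main result (Theorem 2) is a converse. Suppose that at every worker–job pair the change turns some vectors each way, or that there are at least three skills and the change is nowhere neutral. Then a robust index must be a combination of output and its rate of change, up to terms that do not depend on the assignment. For instance, raising the weight on cognitive skills in a diagonal bilinear technology need not make cognitive sorting more assortative in the positive quadrant dependence order.

We then specialize to bilinear technologies. Proposition 3 lists all robust indices along straight paths of invertible technologies, in every dimension $d\ge2$. Theorem 4 shows that, with two skills, the Hessian of aggregate output obeys exactly one restriction beyond convexity and homogeneity. It says that the antisymmetric change generates at least as much reallocation as the two traceless symmetric changes combined. Theorem 5 shows that no such restriction survives with three skills. Finally, in BOT's smooth setting with two skills and bilinear technology, we bound changes in earnings gaps between workers on the skill frontier independently of the densities.

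**Literature.** Anderson and Smith (2024) give conditions under which unidimensional sorting rises in the positive quadrant dependence order. In several dimensions, Lindenlaub (2017) and, with logit heterogeneity, Bojilov and Galichon (2016) obtain closed-form comparative statics for Gaussian types. BOT, González-Sanz and Sheng (2024), and Peyré, Poon, and Tron (2026) compute derivatives of smooth equilibria for given distributions. Our results concern the signs common to all distributions.

The closest work on finite planar markets is Bhattacharjee, Campbell, and Shome (2026). They prove that $n(n-1)$ assignments suffice to match two planar $n$-point sets optimally under all rigid rotations, and that this bound is sharp. Their theorem counts assignments. Theorem 1 orders them, for nonlinear technologies and arbitrary distributions.

The idea of ordering planar flows and matchings by the orientation of cycles is due to Khuller, Naor, and Klein (1993) and Propp (2002), who take a planar graph as given. Here planarity comes from equilibrium. We use the parametrization of Minty (1962), which McCann, Pass, and Warren (2012) applied to general transport problems, and the geometric viewpoint of Kim and McCann (2010). Galichon and Salanié (2010) study the set of feasible cross-moments, whose support function is the object of Theorems 4 and 5. The question behind those theorems is the one Sonnenschein, Mantel, and Debreu asked of excess demand (see Debreu, 1974).

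## 2 Model

### 2.1 Environment

Worker types $x$ and job types $z$ lie in compact convex sets $X,Z\subset\mathbb R^d$ with nonempty interiors $X^\circ,Z^\circ$, where $d\ge2$. An *economy* is a pair of probability measures $\mu$ on $X$ and $\nu$ on $Z$. An assignment is a coupling $\pi$ of $\mu$ and $\nu$. By duality, it is a competitive *equilibrium* for technology $y$ if and only if it maximizes $\int y\,d\pi$.

Functions of $(x,z)$ are $C^2$ on a neighborhood of $X\times Z$. We write $y_{xz}$ for the matrix $(\partial^2y/\partial x_i\partial z_j)$. Technology follows a path $(y_t)_{t\in[0,1]}$ that is continuously differentiable in $t$ with values in $C^2$, and $(y_t)_{xz}$ is everywhere invertible. Technological change $\dot y_t$ is *neutral* at $(x,z)$ if $(\dot y_t)_{xz}$ is a multiple of $(y_t)_{xz}$ there.

**Robust Indices.** A function $h(x,z)$ is *robust* if, in every economy, equilibria $\pi_t$ can be selected so that $t\mapsto\int h\,d\pi_t$ is nondecreasing. Separable functions $u(x)+v(z)$ are trivially robust.

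### 2.2 Assumptions

Theorem 1 uses the usual conditions of the optimal transport literature. We call a $C^4$ technology $y$ *regular* if it satisfies:

1. *Twist.* The maps $z\mapsto\nabla_xy(x,z)$ and $x\mapsto\nabla_zy(x,z)$ are injective.
2. *Convexity.* The sets $\nabla_xy(x,Z^\circ)$ and $\nabla_zy(X^\circ,z)$ are convex for all $x\in X$ and $z\in Z$.
3. *The weak Ma–Trudinger–Wang condition*, which is (B3) in Figalli, Kim, and McCann (2013) for the cost $-y$.

Let $[z',z'']_x$ be the arc in $Z^\circ$ that $\nabla_xy(x,\cdot)$ maps onto the straight segment between the images of $z'$ and $z''$. Define $[x',x'']_z$ symmetrically. We use the third condition only through the maximum principle of Loeper (2009), stated as Theorem 3.3 in Figalli, Kim, and McCann (2013):

**(L)** For a regular technology, $y(x',\cdot)-y(x,\cdot)$ attains its maximum over $[z',z'']_x$ at an endpoint. Likewise, $y(\cdot,z')-y(\cdot,z)$ attains its maximum over $[x',x'']_z$ at an endpoint.

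Bilinear technologies $x^\top\Sigma z$ with $\Sigma$ invertible are regular. On discs, so is $x^\top\Sigma z+\epsilon F(x)G(z)$ for smooth convex $F,G$ and small $\epsilon>0$ (Figalli, Kim, and McCann, 2011). If $\mu$ or $\nu$ has a density, twist makes the equilibrium unique (Villani, 2009, Theorem 10.28), so no selection is involved.

## 3 Replacement Cycles

In this section $d=2$. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, so that $Ja\cdot b=\det(a,b)$.

**Rotating Comparative Advantage.** Moving a job in direction $\zeta$ changes the marginal products of the two skills by $y_{xz}\zeta$. This vector determines which workers have a comparative advantage in the new job. For any function $h$, define at each $(x,z)$ the quadratic form

$$q[y,h](\zeta)=\det\big(y_{xz}\zeta,\;h_{xz}\zeta\big).$$

We call $h$ *counterclockwise relative to $y$* if this form is positive semidefinite on all of $X\times Z$. We call it *strictly counterclockwise* if the form is positive definite there. The clockwise case reduces to this one by reflecting one skill.

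If $(m_1,m_2)=y_{xz}\zeta$, then $q[y,\dot y](\zeta)=m_1\dot m_2-m_2\dot m_1$. A counterclockwise change thus raises the ratio $m_2/m_1$, wherever it is defined, for every direction in job space. The form $q[y,\dot y]$ vanishes identically exactly where the change is neutral. It takes both signs exactly where $\dot y_{xz}y_{xz}^{-1}$ has two distinct real eigenvalues.

**Finite Markets.** A finite market has $n$ workers and $n$ jobs of distinct interior types, each of mass $1/n$. Its assignments form the Birkhoff polytope, and its equilibria form a face of that polytope. Two adjacent vertices differ by a single *replacement cycle*: after relabeling, worker $x_i$ moves from job $z_i$ to job $z_{i+1}$, with indices taken modulo some $k\ge2$.

The market is *in general position* at $y$ if there are no three distinct workers $x,x',x''$ and three distinct jobs $z,z',z''$ with both $x\in[x',x'']_z$ and $z\in[z',z'']_x$.

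**Lemma 1.** *Orientation of Replacement Cycles.* Let $y$ be regular, and let $\pi,\pi'$ be adjacent equilibrium vertices of a finite market in general position. There is a sign $\varepsilon\in\{-1,1\}$ such that

$$\varepsilon\int h\,d(\pi'-\pi)\ge0$$

for every $h$ that is counterclockwise relative to $y$. The inequality is strict if $h$ is strictly counterclockwise.

The proof is in Appendix A.1. The sign belongs to the cycle and does not depend on $h$.

**Lemma 2.** *General Position.* Let every $y_t$ be regular. For each $n$, Lebesgue-almost every finite market is in general position at all $y_t$ simultaneously.

*Proof.* A failure means that, for some $t$ and some $\lambda,\kappa\in(0,1)$,

$$\nabla_zy_t(x,z)=(1-\lambda)\nabla_zy_t(x',z)+\lambda\nabla_zy_t(x'',z),$$

$$\nabla_xy_t(x,z)=(1-\kappa)\nabla_xy_t(x,z')+\kappa\nabla_xy_t(x,z'').$$

The Jacobian of this system in $(x'',z'')$ is block diagonal and invertible. Locally, $(x'',z'')$ is therefore a $C^1$ function of $(t,\lambda,\kappa,x,x',z,z')\in\mathbb R^{11}$. The offending sextuples of types lie in countably many $C^1$ images of subsets of $\mathbb R^{11}$, and so form a null set in $\mathbb R^{12}$. ∎

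## 4 Comparative Statics

### 4.1 Rotational Technological Change

**Theorem 1.** *Monotone Comparative Statics with Two Skills.* Let $d=2$. Suppose that, for every $t$, the technology $y_t$ is regular and $\dot y_t$ is counterclockwise relative to $y_t$. Suppose also that either $\dot y_t$ is strictly counterclockwise for every $t$, or $y_t$ is affine in $t$.

(i) Every economy has equilibria $(\pi_t)_{t\in[0,1]}$ such that

$$\int h\,d\pi_s\le\int h\,d\pi_t \tag{1}$$

whenever $s<t$ and $h$ is counterclockwise relative to $y_r$ for all $r\in[s,t]$.

(ii) Suppose the change is not neutral at any $(t,x,z)$, as is automatic in the strict case. Then $h$ is robust if and only if it is counterclockwise relative to every $y_t$.

*Proof.* **Finite Markets.** Take a market in general position at every $y_t$, and let $\mathcal F_t$ be its face of equilibria. We claim there are dates $0=t_0<\dots<t_m=1$ such that any vertex maximizing $\int\dot y_{t_i}\,d\pi$ over $\mathcal F_{t_i}$ remains an equilibrium on $[t_i,t_{i+1}]$.

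For an affine path, maximal output is convex and piecewise linear in $t$, and we take its kinks as the intermediate dates.

In the strict case, Lemma 1 shows that $\int\dot y_t\,d\pi$ is not constant on any edge of $\mathcal F_t$. It therefore has a unique maximizer and a unique minimizer on $\mathcal F_t$. A first-order expansion of output at the finitely many vertices shows that these are the unique equilibria just after and just before $t$, respectively. By compactness, only finitely many dates have multiple equilibria. Between them the unique equilibrium is locally constant, which proves the claim.

Start from a vertex of $\mathcal F_0$. At each $t_i$, follow edges of $\mathcal F_{t_i}$ that strictly raise $\int\dot y_{t_i}\,d\pi$ until a maximizer is reached, and keep that vertex until $t_{i+1}$. Since $\dot y_{t_i}$ is counterclockwise, each edge followed has $\varepsilon=1$ in Lemma 1. It therefore weakly raises $\int h\,d\pi$ for every $h$ that is counterclockwise relative to $y_{t_i}$. This gives (1).

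**Arbitrary Distributions.** By Lemma 2, there are finite markets in general position along the whole path whose distributions converge weakly to $\mu$ and $\nu$. Let $\pi^n_t$ be the equilibria just constructed. Let $\pi_t$ be their weak limit along a free ultrafilter on the integers, using the same ultrafilter for all $t$. Each $\pi_t$ is a subsequential limit of optimal couplings, and hence is optimal (Villani, 2009, Theorem 5.20). Inequality (1) passes to the limit. This proves (i) and sufficiency in (ii).

**Necessity.** Suppose $q[y_t,h](\zeta)<0$ at some $(t,x,z,\zeta)$. After a small perturbation, $t,x,z$ are interior and $q[y_t,\dot y_t](\zeta)>0$. Put $\xi=J(y_t)_{xz}\zeta$. The function $r\mapsto\xi^\top(y_r)_{xz}\zeta$ vanishes at $t$ with positive derivative. It is thus negative at $t-\rho$ and positive at $t+\rho$ for some small $\rho>0$.

Consider workers $x,x+\epsilon\xi$ and jobs $z,z+\epsilon\zeta$. For small $\epsilon$, the equilibria at $t\pm\rho$ are unique. Worker $x$ holds job $z+\epsilon\zeta$ at the earlier date and job $z$ at the later one. The index changes by $\frac12\epsilon^2q[y_t,h](\zeta)+o(\epsilon^2)<0$. ∎

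**Discussion.** Under the hypotheses of (ii), an index that rises in all two-worker markets rises in all economies. This holds even though multidimensional equilibria are not characterized by pairwise exchanges and replacement cycles can be arbitrarily long.

### 4.2 Other Technological Change

The next result needs no regularity beyond Section 2.1.

**Theorem 2.** *Limits of Distribution-Free Predictions.* Fix $t\in(0,1)$ and a connected open set $O\subset X^\circ\times Z^\circ$. Suppose that either

- $d=2$ and $q[y_t,\dot y_t]$ takes both signs at every point of $O$, or
- $d\ge3$ and $\dot y_t$ is not neutral at any point of $O$.

If $h$ is robust, there are constants $a\ge0$ and $b$ such that

$$h_{xz}=a\,(\dot y_t)_{xz}+b\,(y_t)_{xz}\qquad\text{on }O.$$

In particular, if $O=X^\circ\times Z^\circ$, then $h-a\dot y_t-by_t$ is separable.

The proof, in Appendix A.2, uses only three-worker markets. It constructs a replacement cycle that changes neither output nor its rate of change. Small perturbations of the jobs make this cycle run in either direction, so a robust index must also be unchanged by it. Lemma 1 rules out such cycles when the change is strictly counterclockwise.

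## 5 Bilinear Technology

We now let $y=x^\top\Sigma z$ and write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. With two skills, $\Sigma=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix}$. Any given invertible $\Sigma$ can be normalized to the identity by measuring jobs as $\Sigma z$.

### 5.1 Robust Indices

**Proposition 3.** *Complete Classification along Straight Paths.* Let $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ be invertible on $[0,1]$, with $\Sigma_1$ not a multiple of $\Sigma_0$.

(i) Suppose $d=2$ and, for some sign $\varepsilon$, we have $\varepsilon\det(\Sigma_0\zeta,\Sigma_1\zeta)\ge0$ for all $\zeta$. Then $h$ is robust if and only if $\varepsilon h$ is counterclockwise relative to both $y_0$ and $y_1$.

(ii) In all other cases, $h$ is robust if and only if $h=ay_1-by_0+u(x)+v(z)$ with $a,b\ge0$.

*Proof.* The change is nowhere neutral. When $d=2$, we have $q[y_t,\dot y](\zeta)=\det(\Sigma_0\zeta,\Sigma_1\zeta)$, and $q[y_t,h]$ is affine in $t$. Part (i) thus follows from Theorem 1.

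In case (ii), Theorem 2 gives the stated form with real $a,b$. We can write

$$ay_1-by_0=(a-b)y_t+\big(a(1-t)+bt\big)\dot y.$$

Theorem 2 makes the last coefficient nonnegative for all $t\in(0,1)$, so $a,b\ge0$.

Conversely, let $s<t$. The affine function $r\mapsto\int y_r\,d(\pi_t-\pi_s)$ is nonpositive at $s$ and nonnegative at $t$. It is therefore nonpositive at $0$ and nonnegative at $1$. ∎

**Examples.** At $\Sigma=I$, a two-skill change is clockwise or counterclockwise exactly when

$$(\dot\alpha-\dot\delta)^2+4\dot\beta\dot\gamma\le0.$$

This includes the component of automation discussed by BOT, in which the two between-skill complementarities move in opposite directions.

Next, let $\beta=0$ and $\alpha,\delta>0$, and raise $\gamma$. For $h=k(x_2,z_1)$, we have $q[y,h](\zeta)=\alpha k_{x_2z_1}\zeta_1^2$. Every smooth supermodular $k$ is therefore robust. The joint distribution of the second skill and the first job characteristic rises in the positive quadrant dependence order, in every economy.

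Now let $\beta=\gamma=0$ and raise $\delta$ instead. Case (ii) applies. The only robust functions of $(x_2,z_2)$ are nonnegative multiples of $x_2z_2$, up to separable terms. The covariance weakly rises, but positive quadrant dependence need not.

### 5.2 Aggregate Output with Two Skills

In the rest of this section, $\mu$ and $\nu$ are any compactly supported distributions. Aggregate output is

$$W(\Sigma)=\max_\pi\,\langle\Sigma,K(\pi)\rangle,\qquad K(\pi)=\int xz^\top d\pi.$$

This function is convex and positively homogeneous. Its subgradients are the equilibrium cross-moment matrices, so its Hessian is the response of cross-moments to technology. Let $S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Theorem 4.** *The Restriction Implied by Two Skills.* Let $d=2$.

(i) In every economy, $\partial_\alpha\partial_\delta W\ge\partial_\beta\partial_\gamma W$ in the sense of distributions on $\{\det\Sigma>0\}$.

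(ii) A quadratic form $Q$ on $2\times2$ matrices is the Hessian of $W$ at $\Sigma=I$, for some economy in which $W$ is twice differentiable there, if and only if

$$Q\ge0,\qquad Q(I)=0,\qquad Q(J)\ge Q(S_1)+Q(S_2). \tag{2}$$

The proof is in Appendix A.3. In a smooth economy, $Q(\dot\Sigma)$ is twice the second-order output gain from reallocation computed by BOT. Here symmetry refers to the worker–job matrix $\dot\Sigma$ and makes no reference to the initial assignment. In these terms a symmetric change can reallocate workers. Inequality (2) is the distribution-free form of BOT's distinction: the gain from the antisymmetric change is at least the sum of the gains from the two symmetric ones.

### 5.3 Aggregate Output with Three or More Skills

**Theorem 5.** *No Further Restrictions with Three Skills.* For each $d\ge3$, there is a neighborhood $\mathcal N$ of $I$, depending only on $d$, with the following property. For any $d\times d$ matrices $M_1,\dots,M_m$, there are a finite market and a matrix $K_0$ such that

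$$W(\Sigma)=\langle\Sigma,K_0\rangle+\max_k\,\langle\Sigma,M_k\rangle\qquad\text{for all }\Sigma\in\mathcal N.$$

The proof is in Appendix A.4. To interpret the result, take finitely many technologies $\Sigma_k\in\mathcal N$ and observed cross-moments $M_k$. Output maximization requires $\langle\Sigma_k,M_k-M_l\rangle\ge0$ for all $k,l$. Whenever these inequalities hold, a single market generates all the observations up to a common additive matrix. On $\mathcal N$, revealed preference is thus the only restriction on changes in cross-moments. Theorem 4 shows that this fails with two skills.

## 6 Additional Characterization

We finally turn to earnings. Let $d=2$ and adopt BOT's smoothness assumptions. The boundary $\partial X$, the positive worker density $f$, the assignment function $\tau$, and the equilibrium responses are then smooth. BOT's decomposition into an earnings change $\dot w$ and a reallocation $\dot r$ reads

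$$\dot{\mathcal A}=\nabla\dot w+\mathcal C\dot r,\qquad\nabla\cdot(f\dot r)=0,\qquad\dot r\text{ tangent to }\partial X. \tag{3}$$

Here $\dot{\mathcal A}(x)=\nabla_x\dot y(x,\tau(x))$, and $\mathcal C=y_{xz}D\tau$ is symmetric and positive definite. For $a,b\in\partial X$, let $I_+$ and $I_-$ be the integrals of $\dot{\mathcal A}\cdot dx$ along the counterclockwise and clockwise boundary arcs from $a$ to $b$.

**Proposition 6.** *Earnings on the Skill Frontier.* In this setting, if $\dot y$ is counterclockwise, then

$$I_-\le\dot w(b)-\dot w(a)\le I_+.$$

If technology is bilinear, then for every change $\dot\Sigma$, and with the operator norm,

$$|\dot w(b)-\dot w(a)|\le2\,\|\dot\Sigma\Sigma^{-1}\|\,\max_{z\in Z}|\Sigma z|\;\operatorname{length}(\partial X).$$

The last bound involves neither density.

*Proof.* Write $\mathcal C=\sum_i c_iu_iu_i^\top$ with $c_i>0$. Then

$$\operatorname{curl}\dot{\mathcal A}=\langle J,\dot y_{xz}y_{xz}^{-1}\mathcal C\rangle=\sum_ic_i\,q[y,\dot y](y_{xz}^{-1}u_i)\ge0.$$

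We use the classical stream function: $f\dot r=-J\nabla\psi$, with $\psi=0$ on $\partial X$. Taking the curl of (3) gives

$$-\nabla\cdot(f^{-1}J^\top\mathcal CJ\,\nabla\psi)=\operatorname{curl}\dot{\mathcal A}.$$

The maximum principle yields $\psi\ge0$. On $\partial X$, the vector $\dot r$ is therefore a nonnegative multiple of the counterclockwise tangent $T$. Hence $T\cdot\nabla\dot w\le T\cdot\dot{\mathcal A}$. Integrating counterclockwise from $a$ to $b$, and then from $b$ to $a$, proves the first claim.

For the second claim, let $N=\dot\Sigma\Sigma^{-1}$ and $N_\pm=\|N\|J\pm N$. Both changes $N_\pm\Sigma$ are counterclockwise, and $\|N_\pm\|\le2\|N\|$. Apply the first claim to each. The result follows from $N=(N_+-N_-)/2$ and the linearity of (3). ∎

## 7 Conclusion

For regular two-skill technologies, change that strictly rotates comparative advantage orders equilibrium assignments in every economy. Where a non-neutral change is not rotational, or where there are more skills, robust indices reduce locally to combinations of output and its rate of change. Stronger predictions in those cases must rest on assumptions about the distributions. We have not determined whether the Ma–Trudinger–Wang condition is necessary in Theorem 1, or whether strictness can be dropped for paths that are not affine.

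## References

Anderson, A., and L. Smith (2024): "The Comparative Statics of Sorting," *American Economic Review*, 114.

Bhattacharjee, S. S., D. Campbell, and R. Shome (2026): "Globally Optimal Correspondence-Free Planar Point Set Alignment," arXiv:2610.10408.

Boerma, J., A. Ottolini, and A. Tsyvinski (2025): "Multidimensional Sorting: Comparative Statics," arXiv:2512.10853.

Bojilov, R., and A. Galichon (2016): "Matching in Closed-Form: Equilibrium, Identification, and Comparative Statics," *Economic Theory*, 61.

Debreu, G. (1974): "Excess Demand Functions," *Journal of Mathematical Economics*, 1.

Figalli, A., Y.-H. Kim, and R. J. McCann (2011): "When Is Multidimensional Screening a Convex Program?" *Journal of Economic Theory*, 146.

Figalli, A., Y.-H. Kim, and R. J. McCann (2013): "Hölder Continuity and Injectivity of Optimal Maps," *Archive for Rational Mechanics and Analysis*, 209. Numbering follows arXiv:1107.1014.

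Galichon, A., and B. Salanié (2010): "Matching with Trade-offs: Revealed Preferences over Competing Characteristics," working paper.

González-Sanz, A., and S. Sheng (2024): "Linearization of Monge–Ampère Equations and Statistical Applications," arXiv:2408.06534.

Khuller, S., J. Naor, and P. Klein (1993): "The Lattice Structure of Flow in Planar Graphs," *SIAM Journal on Discrete Mathematics*, 6.

Kim, Y.-H., and R. J. McCann (2010): "Continuity, Curvature, and the General Covariance of Optimal Transportation," *Journal of the European Mathematical Society*, 12.

Lindenlaub, I. (2017): "Sorting Multidimensional Types: Theory and Application," *Review of Economic Studies*, 84.

Loeper, G. (2009): "On the Regularity of Solutions of Optimal Transportation Problems," *Acta Mathematica*, 202.

McCann, R. J., B. Pass, and M. Warren (2012): "Rectifiability of Optimal Transportation Plans," *Canadian Journal of Mathematics*, 64.

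Minty, G. J. (1962): "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, 29.

Peyré, G., C. Poon, and O. Tron (2026): "Second-Order Geometry of Optimal Transport: Cost Identifiability and Stability," arXiv:2604.22670.

Propp, J. (2002): "Lattice Structure for Orientations of Graphs," arXiv:math/0209005.

Sturm, J. F., and S. Zhang (2003): "On Cones of Nonnegative Quadratic Functions," *Mathematics of Operations Research*, 28.

Villani, C. (2009): *Optimal Transport: Old and New*, Springer.

## Appendix A: Proofs

### A.1 Proof to Lemma 1

Let $v_j$ be equilibrium profits, and set $w(x)=\max_{j\le n}\{y(x,z_j)-v_j\}$ on $X$. Call a job *active* at $x$ if it attains this maximum. By complementary slackness, in every equilibrium each worker holds a job that is active at her type.

**Step 1: A Planar Surface.** Choose $L\ge1+\sup\|y_{xx}\|$. Let $\phi=w+\frac L2|x|^2$ on $X$ and $\phi=+\infty$ elsewhere. This function is strongly convex, so the gradient $\chi=\nabla\phi^*$ of its conjugate is a Lipschitz map from $\mathbb R^2$ to $X$. Moreover, $\chi(m)=x$ if and only if $m\in\partial\phi(x)$.

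The set $\Omega=\chi^{-1}(X^\circ)$ is open. If $m\notin\Omega$, then $\chi$ is constant on the ray from $m$ in the direction of an outer normal to $X$ at $\chi(m)$. That ray avoids $\Omega$. Hence the interior of any Jordan curve in $\Omega$ lies in $\Omega$.

For $x\in X^\circ$,

$$\partial\phi(x)=Lx+\operatorname{conv}\{\nabla_xy(x,z_j):j\text{ active at }x\}.$$

By twist and convexity, each $m\in\Omega$ determines a unique $\omega(m)\in Z^\circ$ with

$$L\chi(m)+\nabla_xy(\chi(m),\omega(m))=m. \tag{A.1}$$

The inverse function theorem shows that $\omega$ is locally Lipschitz. Thus $S=(\chi,\omega)$ is a locally Lipschitz homeomorphism from $\Omega$ onto

$$\Gamma=\{(x,z)\in X^\circ\times Z^\circ:Lx+\nabla_xy(x,z)\in\partial\phi(x)\}.$$

Its inverse is $(x,z)\mapsto Lx+\nabla_xy(x,z)$.

If $z$ is a job active at $x$, then $y(x',z)-y(x,z)\le w(x')-w(x)$ for all $x'\in X$. Repeated use of (L) extends this inequality to every $(x,z)\in\Gamma$. Adding two such inequalities gives

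$$y(x,z)+y(x',z')\ge y(x,z')+y(x',z)\qquad\text{for }(x,z),(x',z')\in\Gamma. \tag{A.2}$$

**Step 2: The Cycle Is a Jordan Curve.** Let worker $x_i$ hold job $z_i$ under $\pi$ and job $z_{i+1}$ under $\pi'$, for $i$ modulo $k$. Form a closed curve by traversing, for each $i$ in turn, the two arcs

$$\{x_i\}\times[z_i,z_{i+1}]_{x_i}\qquad\text{and}\qquad[x_i,x_{i+1}]_{z_{i+1}}\times\{z_{i+1}\}.$$

The first lies in $\Gamma$ because $\partial\phi(x_i)$ is convex. The second lies in $\Gamma$ because job $z_{i+1}$ is active at both endpoints, and by (L) remains active between them.

Arcs of the same kind are disjoint. The first-kind arc at $x_i$ and the second-kind arc at $z_j$ can meet only at $(x_i,z_j)$. If $j\in\{i,i+1\}$, this point is their common endpoint. Otherwise, a meeting would violate general position. The curve is therefore simple.

Its image under $S^{-1}$ is a piecewise $C^1$ Jordan curve. By Step 1, this curve bounds a domain $D$ with $\overline D\subset\Omega$.

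**Step 3: Green's Formula.** For every $h\in C^2$, integration along the closed curve gives

$$n\int h\,d(\pi'-\pi)=\oint\nabla_zh\cdot dz=\pm\int_Dj_h\,dm, \tag{A.3}$$

where

$$j_h=(\partial_1\chi)^\top h_{xz}\,\partial_2\omega-(\partial_2\chi)^\top h_{xz}\,\partial_1\omega.$$

The sign is the orientation of the Jordan curve, and does not depend on $h$.

For smooth $S$, the second equality is Green's formula. In our case, mollify $S$ near $\overline D$. The mollifications converge uniformly, and their derivatives are bounded and converge almost everywhere, so the area integrals converge. Along the boundary curve they converge uniformly with bounded Lipschitz constants. Their derivatives along the curve thus converge weak-*, so the line integrals converge too.

**Step 4: The Sign.** At almost every $m$, the map $S$ is differentiable and $P=D\chi$ is symmetric. Let $A=LI+y_{xx}$, evaluated at $S(m)$. This matrix is positive definite. Differentiating (A.1) gives

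$$y_{xz}D\omega=I-AP.$$

Expanding (A.2) to second order at $S(m)$ shows that $P-PAP$ is positive semidefinite. The eigenvalues $p_1,p_2$ of $A^{1/2}PA^{1/2}$ therefore lie in $[0,1]$.

Let $u_1,u_2$ be corresponding positively oriented orthonormal eigenvectors. Put

$$b_i=A^{1/2}u_i,\qquad\Delta=\det(b_1,b_2)>0,\qquad\zeta_i=y_{xz}^{-1}b_i.$$

The basis dual to $(b_1,b_2)$ consists of $A^{-1/2}u_1=-Jb_2/\Delta$ and $A^{-1/2}u_2=Jb_1/\Delta$. Hence

$$Pb_1=-\frac{p_1}{\Delta}Jb_2,\qquad Pb_2=\frac{p_2}{\Delta}Jb_1,\qquad D\omega\,b_i=(1-p_i)\zeta_i.$$

Evaluating the alternating form that defines $j_h$ on $(b_1,b_2)$ yields

$$j_h=-\frac{p_1(1-p_2)\,q[y,h](\zeta_2)+p_2(1-p_1)\,q[y,h](\zeta_1)}{\Delta^2}.$$

Thus $j_h\le0$ for every counterclockwise $h$, and (A.3) gives the weak inequality.

If equality holds for a strictly counterclockwise $h$, both weights $p_1(1-p_2)$ and $p_2(1-p_1)$ vanish almost everywhere in $D$. Then (A.3) vanishes for every $C^2$ function, which contradicts $\pi\ne\pi'$. ∎

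### A.2 Proof to Theorem 2

Fix $(\bar x,\bar z)\in O$. Let $Y(x)$, $G(x)$ and $F(x)$ be the $z$-gradients of $y_t$, $\dot y_t$ and $h$ at $(x,\bar z)$. Given workers $x_1,x_2,x_3$, define a linear form in $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in\mathbb R^{3d}$ by

$$\ell_Y(\zeta)=\sum_{k\bmod3}Y(x_k)\cdot(\zeta_{k+1}-\zeta_k).$$

Define $\ell_G$ and $\ell_F$ likewise. Call the three workers *balanced* if:

(a) The vectors $Y(x_1)-Y(x_2)$ and $G(x_1)-G(x_2)$ are linearly independent.

(b) For some $\zeta^*\in\ker\ell_Y\cap\ker\ell_G$, the only permutations $\sigma$ that maximize $\sum_kY(x_k)\cdot\zeta^*_{\sigma(k)}$ are the identity and the shift $k\mapsto k+1$.

Balance depends only on the differences $Y(x_k)-Y(x_3)$ and $G(x_k)-G(x_3)$, and is unaffected by a common positive rescaling of them. It is also an open condition on these differences. Indeed, (a) makes $\ell_Y$ and $\ell_G$ independent, so their common kernel varies continuously. On that kernel the identity and the shift tie, while the strict inequalities in (b) persist.

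**Step 1: A Restriction from Balanced Workers.** Take $\zeta\in\ker\ell_Y$ near $\zeta^*$ with $\ell_G(\zeta)>0$. For small $\rho>0$, the sum

$$\sum_k\nabla_zy_r(x_k,\bar z)\cdot\zeta_{\sigma(k)}$$

is uniquely maximized by the identity at $r=t-\rho$ and by the shift at $r=t+\rho$. For small $\epsilon>0$, these permutations are therefore the unique equilibria at those dates in the market with jobs $\bar z+\epsilon\zeta_k$. Apply robustness, divide by $\epsilon$, and let $\epsilon\to0$. This gives $\ell_F(\zeta)\ge0$. In the same way, $\ell_G(\zeta)<0$ implies $\ell_F(\zeta)\le0$.

By continuity, $\ell_F$ vanishes near $\zeta^*$ on $\ker\ell_Y\cap\ker\ell_G$, and hence on that whole subspace. Thus $\ell_F=a\ell_G+b\ell_Y$, and the sign conditions give $a\ge0$. Comparing the coefficients of each $\zeta_k$, we find that

$$F-aG-bY\text{ takes the same value at }x_1,x_2,x_3. \tag{A.4}$$

By (a), the constants $a,b$ are determined by $x_1$ and $x_2$ alone.

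**Step 2: Balanced Workers Exist.** Change job coordinates linearly so that $(y_t)_{xz}(\bar x,\bar z)=I$, and put $N=(\dot y_t)_{xz}(\bar x,\bar z)$. We first find $d\times2$ matrices $P,R$ such that $P^\top R=I_2$ and $P^\top NR$ has two distinct real eigenvalues.

For $d=2$, take $P=R=I$. For $d\ge3$, the matrix $N$ is not scalar, so we can choose $r_1,r_2$ such that $r_1,Nr_1,r_2$ are independent. Choose $p_2$ to have inner products $0,0,1$ with these three vectors. Choose $p_1$ to have inner products $1,\;1+p_2\cdot Nr_2,\;0$. With $P=(p_1,p_2)$ and $R=(r_1,r_2)$, the matrix $P^\top NR$ is triangular with distinct diagonal entries.

Replacing $(P,R)$ by $(PV^{-\top},RV)$ for a suitable invertible $V$, we may assume that $\Lambda=P^\top NR$ is diagonal with distinct entries.

Let $u(\theta)$ be the planar unit vector at angle $\theta$. Put $\theta_k=\theta+k\cdot120^\circ$ and

$$\xi_k=Pu(\theta_k),\qquad\zeta^*_k=Ru(\theta_k-60^\circ).$$

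We check balance when $Y(x_k)$ and $G(x_k)$ are replaced by $\xi_k$ and $N^\top\xi_k$.

The product $\xi_k\cdot\zeta_l^*$ equals $1/2$ for $l\in\{k,k+1\}$ and $-1$ otherwise. The identity and the shift are thus the only maximizers. Moreover, $\zeta^*_{k+1}-\zeta^*_k=\sqrt3\,RJu(\theta_k)$, so

$$\ell_G(\zeta^*)=\tfrac{3\sqrt3}{2}\operatorname{tr}(\Lambda J)=0.$$

This gives (b). Choose $\theta$ so that $e=u(\theta_1)-u(\theta_2)$ lies on neither coordinate axis. The matrix $R^\top$ maps the two vectors in (a) to the independent vectors $e$ and $\Lambda e$, so (a) holds.

Now set $x_k=\bar x+\eta(\xi_k-\xi_3)$. As $\eta\downarrow0$, the differences of $Y$ and $G$, divided by $\eta$, converge to those just considered. For small $\eta$, these workers are therefore balanced, and $x_3=\bar x$.

**Step 3: Constant Coefficients.** Hold $x_1,x_2$ fixed and move $x_3$ near $\bar x$. Balance persists and $a,b$ do not change. By (A.4), $F-aG-bY$ is constant near $\bar x$. Differentiating gives

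$$h_{xz}=a(\dot y_t)_{xz}+b(y_t)_{xz}$$

at $(x,\bar z)$ for all $x$ near $\bar x$.

This representation thus exists at every point of $O$. Its coefficients are unique because the change is not neutral, and they are locally constant in $x$ for fixed $z$. The hypotheses are symmetric in workers and jobs, since exchanging them replaces $N$ by a matrix similar to $N^\top$. The coefficients are therefore also locally constant in $z$ for fixed $x$. They are constant on every product of balls contained in $O$, and hence on $O$. ∎

### A.3 Proof to Theorem 4

**Part (i).** Take $X$ and $Z$ to be large discs. Consider first a finite market with no three workers collinear. It is in general position at every invertible $\Sigma$.

The function $W$ is convex and piecewise linear. Its distributional Hessian is carried by three-dimensional walls. On a wall across which the gradient jumps by $M$, it has surface density $M\otimes M/|M|$. The density of $\partial_\alpha\partial_\delta W-\partial_\beta\partial_\gamma W$ is thus $\det M/|M|$.

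Let $\Sigma$ lie in the relative interior of such a wall, with $\det\Sigma>0$. The map $K$ sends the equilibrium face onto a segment parallel to $M$. Some edge of that face therefore changes $K$ by a nonzero multiple of $M$. Since $\langle\Sigma,M\rangle=0$, we can write

$$M\Sigma^\top=m_0J+m_1S_1+m_2S_2.$$

Whenever $s_1^2+s_2^2\le1$, the index $x^\top(J+s_1S_1+s_2S_2)\Sigma z$ is counterclockwise. By Lemma 1, $m_0+s_1m_1+s_2m_2$ does not change sign on the unit disc. Hence

$$\det(M\Sigma^\top)=m_0^2-m_1^2-m_2^2\ge0.$$

This proves (i) for these markets. Any economy is a weak limit of them. The corresponding functions $W$ converge locally uniformly, so the distributional inequality persists.

**Necessity in Part (ii).** Convexity gives $Q\ge0$, and homogeneity gives $Q(I)=0$. Test (i) against a nonnegative bump function rescaled around $I$, and use the second-order expansion of $W$. This yields the inequality in (i) for the second derivatives at $I$. By polarization,

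$$4\,\partial_\alpha\partial_\delta W(I)=Q(I)-Q(S_1),\qquad4\,\partial_\beta\partial_\gamma W(I)=Q(S_2)-Q(J).$$

These identities give (2).

**Sufficiency in Part (ii).** Let $Q$ satisfy (2). Then $I$ lies in its kernel, so $Q$ is determined by its matrix on the basis $(J,S_1,S_2)$. We use the rank-one decomposition of Sturm and Zhang (2003).

Write this matrix as $RR^\top$, with $R$ of size $3\times3$, and let $E=\operatorname{diag}(1,-1,-1)$. By (2), $\operatorname{tr}(R^\top ER)\ge0$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. After multiplying $R$ on the right by an orthogonal matrix, each column $(m_0,m_1,m_2)$ of $R$ therefore satisfies $m_0^2\ge m_1^2+m_2^2$. Changing signs, we may take $m_0\ge0$.

For such a column, $m_0J+m_1S_1+m_2S_2=JP$ with $P$ symmetric and positive semidefinite. Consequently,

$$Q(B)=\sum_{k=1}^3\langle JP_k,B\rangle^2$$

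for some positive semidefinite matrices $P_k$.

We realize each term by a version of BOT's rotationally invariant example. Let workers be uniform on the unit disc, and let jobs be distributed as $Px'$ with $x'$ uniform on the disc. The singular value decomposition and the Cauchy–Schwarz inequality bound output by one quarter of the sum of the singular values of $\Sigma P$. An orthogonal map between $x$ and $x'$ attains this bound. For $\det\Sigma>0$, output is thus

$$W_P(\Sigma)=\tfrac14\sqrt{\langle I,\Sigma P\rangle^2+\langle J,\Sigma P\rangle^2}.$$

For $P\ne0$, this function is smooth near $I$, with Hessian $\langle JP,B\rangle^2/(4\operatorname{tr}P)$ at $I$. Rescaling $P$ gives any positive multiple of that form.

Combine three such blocks, each of mass $1/3$. Translate the workers and jobs of block $k$ by $(kT,0)$. If an assignment mixed blocks, mass balance would produce a cycle of matched pairs across distinct blocks. Rematching them within blocks gains at least $\Sigma_{11}T^2-O(T)$. For large $T$ and $\Sigma$ near $I$, this contradicts the cyclical monotonicity of an equilibrium.

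Aggregate output near $I$ is therefore the average of the three block outputs, plus a linear term due to the translations. With suitable rescalings, its Hessian is $Q$. ∎

### A.4 Proof to Theorem 5

We use the classical encoding of paths as assignments to build a market that chooses among $m$ vacancy chains. Let $\mathbf 1=e_1+\dots+e_d$ and $\Sigma_*=I+\mathbf1\mathbf1^\top$. It suffices to work near $\Sigma_*$, because replacing each job $z$ by $\Sigma_*z$ changes $W(\Sigma)$ to $W(\Sigma\Sigma_*)$, and the $M_k$ are arbitrary.

For $v\in\mathbb Z^d$, define

$$s(v)=\tfrac12v^\top\Sigma_*v-\mathbf1\cdot v=\tfrac12\sum_iv_i(v_i-1)+\tfrac12(\mathbf1\cdot v)(\mathbf1\cdot v-1).$$

This function vanishes exactly on $\{0,e_1,\dots,e_d\}$. At all other lattice points, $s(v)\ge c|v|^2$ for some $c=c(d)>0$.

**Step 1: A Ladder.** Let the *left rail* be the periodic lattice path that, starting from $0$, takes the steps $e_1,e_1,e_2,e_2,\dots,e_d,e_d$. Let the *right rail* be its translate by $\mathbf1$. A left-rail point has at most one odd coordinate, and a right-rail point has at most one even coordinate. Since $d\ge3$, the rails are disjoint.

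For $k=1,\dots,m$, *rung $k$* starts at $2k\mathbf1+e_1$ on the left rail. It takes the steps $e_2,\dots,e_{d-1}$ and ends at $(2k+1)\mathbf1-e_d$ on the right rail. Its intermediate points, if any, lie on neither rail. Keep only the parts of the rails between the first and last rungs.

Dilate this graph by two, and let $\mathcal L$ be the set of lattice points on it. Original vertices now have no odd coordinate, and midpoints of original edges have exactly one. Hence $p$ and $p+e_i$ both lie in $\mathcal L$ only if they bound half of an original edge. We call such a pair an *arc*.

Let $a_k$ be the start of rung $k$ after dilation, and let $b$ be the end of rung $m$. There are exactly $m$ directed paths from $a_1$ to $b$, one through each rung.

**Step 2: The Paths Have Equal Moments.** Define the moment of a directed path as the sum of $p(p'-p)^\top$ over its arcs $p\to p'$. Translating a path with displacement $v$ by $u$ adds $uv^\top$ to its moment.

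Let $T=4\mathbf1$ be the period of the rails, and let $\rho$ be the displacement of a rung. The moment of rung $k+1$ exceeds that of rung $k$ by $T\rho^\top$.

Let $\Lambda(a)$ be the moment of one period of the infinite left rail, starting at $a$. The translation rule gives $\Lambda(a')-\Lambda(a)=T(a'-a)^\top$. The right rail is the left rail translated by $T/2$. Its period starting at $a_k+\rho$ therefore has moment

$$\Lambda(a_k+\rho-T/2)+\tfrac12TT^\top=\Lambda(a_k)+T\rho^\top.$$

The two routes from $a_k$ to the end of rung $k+1$ thus have equal moments.

These loops generate all cycles of the ladder. Hence there is a matrix-valued function $\Psi$ on $\mathcal L$ such that

$$E(p,p')=\Psi(p')-\Psi(p)-p(p'-p)^\top$$

vanishes whenever $p\to p'$ is an arc.

**Step 3: Other Matches Are Inferior.** Every point of $\mathcal L$ is within a bounded number of steps of some $a_k$. Any two points $p,p'$ are therefore joined by an undirected path of at most $C|p-p'|$ steps, where $C$ depends only on $d$. Summing the increments of $\Psi$ along this path gives

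$$|E(p,p')|\le C^2|p-p'|^2.$$

The functions $\langle\Sigma_*,\Psi\rangle$ and $s$ have the same increments along arcs. It follows that $\langle\Sigma_*,E(p,p')\rangle=s(p'-p)$. On the ball $|\Sigma-\Sigma_*|\le c/(2C^2)$, which does not depend on $m$, we conclude that

$$\langle\Sigma,E(p,p')\rangle\ge c/2\qquad\text{unless }p'=p\text{ or }p\to p'\text{ is an arc}. \tag{A.5}$$

Place a worker at each point of $\mathcal L\setminus\{b\}$ and a job at each point of $\mathcal L\setminus\{a_1\}$. We have

$$pp'^\top=\big(pp^\top-\Psi(p)\big)+\Psi(p')-E(p,p').$$

By (A.5), the optimal permutations on the ball are those in which every worker stays in place or moves along an arc. There are no directed cycles, so these are exactly the shifts along the $m$ directed paths from $a_1$ to $b$. They share the same cross-moment matrix. Every other permutation is inferior by a margin that is uniform on the ball.

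**Step 4: Perturbing the Workers.** For each $k\ge2$ and each direction $i$, choose a point $p$ of the left rail, strictly between $a_{k-1}$ and $a_k$, whose outgoing arc has direction $e_i$. Change that worker's type to

$$p+\epsilon(M_k-M_{k-1})e_i.$$

For small $\epsilon>0$, the other permutations remain inferior throughout the ball.

The path through rung $k$ moves exactly those perturbed workers who lie before $a_k$. With $n$ workers in total, its cross-moment matrix is therefore a matrix independent of $k$ plus

$$\frac\epsilon n\sum_{l=2}^k\sum_{i=1}^d(M_l-M_{l-1})e_ie_i^\top=\frac\epsilon n(M_k-M_1).$$

Multiplying all worker types by $n/\epsilon$ gives the required aggregate output. ∎
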